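# Informative Gradients of Lipschitz GANs on Rough Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, to leading order, how many latent dimensions a generic smooth generator needs for the gradient of the optimal Lipschitz discriminator to exist and point at a real sample. Existing guarantees assume that the discriminator is differentiable. This is not automatic, because the generated samples occupy a null set on which the discriminator may have a ridge. We prove that for an arbitrary compact data set of doubling dimension $r$, a latent dimension $m=r+O(r^{3/4}\sqrt{\log r})$ suffices for almost every generator, simultaneously for all distributions on the set. No manifold structure is assumed, and $m=r$ does not suffice. We further study rough subsets of an $m$-dimensional manifold, measured by lower box dimension, and find a square-root law for regular generators: a margin $m-r>2\sqrt r$ suffices, while a margin of about $\sqrt m/2$ can fail on an open set of generators. The positive results also extend Brenier's theorem to singular sources with rough targets. The main tool is compensated integrability.

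**Table 1.** Latent dimension $m$ against data dimension $r$.

| Data support | Notion of $r$ | Condition | Generic gradient informative |
|---|---|---|---|
| Any compact set | upper box | $m>2r$ | Yes (embedding argument) |
| Any compact set | doubling | $m-r\ge 12m^{3/4}\sqrt{\log m}$ | Yes (Theorem 1) |
| Subset of an $m$-manifold | lower box | $m-r>2\sqrt r$ | Yes, if regular (Theorem 2) |
| Subset of an $m$-manifold | lower box | $m-r\ge\frac12(\lfloor\sqrt{m+1}\rfloor-1)$ | Can fail (Theorem 3) |

## 1. Introduction

The generator of a GAN learns from the gradient of the discriminator at the generated samples. Zhou et al. (2019) argued that this gradient often says nothing about the real distribution, and proposed Lipschitz GANs (LGANs) as a remedy. They showed that the optimal discriminator of an LGAN, if smooth, has a gradient that points from a generated sample to a real one. Gulrajani et al. (2017) had shown the same for the Wasserstein GAN (WGAN).

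The smoothness assumption hides a real difficulty. A Lipschitz function is differentiable almost everywhere, but a generator with a low-dimensional latent space puts all its samples in a null set. Moreover, the discriminator is optimized against this very set. If a generated sample is matched to real samples in two directions, no optimal discriminator is differentiable there.

In this paper we ask how large the latent dimension $m$ must be to rule this out, when nothing is known about the data except its dimension $r$. Embedding theory gives the sufficient condition $m>2r$. We show that the factor $2$ can be replaced by $1+o(1)$, which is optimal.

We then study the second-order term. For rough subsets of an $m$-dimensional manifold, the margin that is needed has order exactly $\sqrt m$. The reason is that a margin $\Delta$ forces about $\Delta^2$ coincidences in the curvature of the generator, while the choice of a real sample can arrange only about $m$ of them.

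Section 2 fixes the notation, and Section 3 formulates the problem. Section 4 states the results. Sections 5 and 6 discuss related work and the remaining questions. The proofs of the theorems are in Appendix A.

## 2. Preliminaries

### 2.1 Notation and Notions

The latent domain is an open set $\Omega\subset\mathbb R^m$, and the data lie in a compact set $K\subset\mathbb R^n$, where $n\ge m\ge2$. Let $N(K,s)$ be the least number of balls of radius $s$ that cover $K$. The *lower box dimension* of $K$ is $\liminf_{s\to0}\log N(K,s)/\log(1/s)$, and the upper one uses $\limsup$. We say that $K$ has *doubling dimension at most $r$* if, for some $C$,

$$N(K\cap B(y,R),s)\le C(R/s)^r\qquad\text{for all } y \text{ and } 0<s\le R.$$

This holds for every $r$ above the Assouad dimension of $K$.

### 2.2 Lipschitz GANs

Let the latent law $\mathcal P_z$ have a density on $\Omega$, and let $\mathcal P_g=g_\#\mathcal P_z$. Let the real distribution $\mathcal P_r$ have support $\mathcal S_r\subset K$. The LGAN discriminator minimizes

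$$\mathbb E_{\mathcal P_g}[\phi(f)]+\mathbb E_{\mathcal P_r}[\varphi(f)]+\lambda\, k(f)^2, \tag{1}$$

where $k(f)$ is the Lipschitz constant, $\phi$ is strictly increasing and $\varphi$ is strictly decreasing. WGAN uses $\phi(t)=\varphi(-t)=t$ with the constraint $k(f)\le1$. We assume that the optimal value is finite.

### 2.3 Rich Generators

We consider generators with a linear output layer,

$$g_\theta(z)=g_0(z)+\theta\, h(z),\qquad \theta\in\mathbb R^{n\times n_h},$$

where $g_0$ and the feature map $h$ are $C^3$. The family is *rich* if, at almost every $z$, the second-order Taylor polynomials of the features span all polynomials of degree at most two.

Quadratic polynomials form a rich family. So does a tanh layer of width at least $\binom{m+2}{2}$, for almost all hidden weights. Indeed, the relevant determinant is analytic in the weights and in $z$, and it is not identically zero.

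## 3. The Gradient Ambiguity

### 3.1 Ties

We treat two costs together: $c(x,y)=\|x-y\|$, which governs LGANs, and $c(x,y)=\frac12\|x-y\|^2$. For a Lipschitz function $v\colon K\to\mathbb R$, put

$$F_v(x)=\max_{y\in K}\,[v(y)-c(x,y)].$$

A maximizer $y$ is a *partner* of $x$, and its *direction* is $e(x,y)=-\nabla_xc(x,y)$. A point $x\notin K$ is a *tie* if it has partners with different directions. By Danskin's theorem, $F_v$ is differentiable at $x\notin K$ exactly when $x$ is not a tie.

**Definition 1.** A generator $g$ is *informative on $K$* if, for every Lipschitz $v$ and almost every $z\in\Omega$, the point $g(z)$ lies outside $K$ and is not a tie of $F_v$.

Note that $v$ may depend on $g$ in any way.

**Proposition 1.** *Let $g$ be informative on $K$ for the distance cost. Let $f$ be an optimal LGAN or WGAN discriminator with $k=k(f)>0$. Then $f_*(x)=\max_{y\in\mathcal S_r}[f(y)-k\|x-y\|]$ is also optimal, and it agrees with $f$ on both supports. For $\mathcal P_g$-almost every $x$, it is differentiable at $x$, and*

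$$\nabla f_*(x)=k\,\frac{y-x}{\|y-x\|}\quad\text{for some } y\in\mathcal S_r.$$

*Proof.* We have $f_*\le f$, with equality on $\mathcal S_r$, and $k(f_*)\le k$. Since $\phi$ is strictly increasing, $f_*$ is optimal and equals $f$ on the support of $\mathcal P_g$. Finally, $f_*=kF_v$ for $v=f_*|_K/k$. ∎

The passage to $f_*$ is needed because (1) does not determine $f$ off the supports.

### 3.2 The Embedding Argument

At almost every $z$, the function $F_v\circ g$ is differentiable. If $g(z)$ is a tie with directions $e_1\ne e_2$, it follows that $Dg(z)^\top(e_1-e_2)=0$.

Almost every linear map to $\mathbb R^m$ is injective on a given compact set of upper box dimension below $m/2$ (Sauer et al., 1991). Apply this to $e(x,K)$ and use Fubini's theorem. Then almost every member of a rich family is informative when $m>2r$. Below this threshold, projections can have stable double points, so first-order information is not enough.

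## 4. Informative Gradients on Rough Data

### 4.1 Theoretical Analysis

Our first result makes no structural assumption on the data.

**Theorem 1.** *Let $K\subset\mathbb R^n$ be compact, with doubling dimension at most $r$, and suppose that*

$$m-r\ge12\,m^{3/4}\sqrt{\log m}.$$

*Then, for either cost and any rich family, $g_\theta$ is informative on $K$ for almost every $\theta$.*

The condition does not involve $n$. One null set of parameters serves for all real distributions on $K$, all latent densities and all losses.

The proof is given in Appendix A.2, and its idea is as follows. Each partner of a tie carries a positive semidefinite matrix $A_i$, the Hessian of its optimality gap. The difference $w=A_2-A_1$ is determined by the two partners and the second-order Taylor polynomial of $g$. If $K$ is small, both $A_i$ have large approximate kernels, and $w$ must nearly vanish between these kernels.

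This alone is no restriction on $g$, because the kernels could adapt to $g$. The key step is to show that they cannot. We average over generators and obtain a positive matrix field with bounded divergence. An inequality of Serre (2018) then gives approximate kernels that are common to the generators being averaged.

### 4.2 Refining the Margin

Suppose now that $K$ lies in an $m$-dimensional $C^3$ submanifold with local coordinates $s$. This is the case when the data are a smooth embedding of a rough distribution in $\mathbb R^m$. We call $g$ *regular* if $\partial_z\partial_s\,c(g(z),y(s))$ is invertible for all $z\in\Omega$ and $y\in K\setminus\{g(z)\}$. This is the usual nondegeneracy condition of optimal transport. It does not prevent ties between different parts of the manifold.

**Theorem 2.** *Let $K$ be a compact subset of an $m$-dimensional $C^3$ submanifold, with lower box dimension $r$. If $m>r+2\sqrt r$, then for either cost almost every regular member of a rich family is informative on $K$.*

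For example, $m=128$ allows every $r\le107$. The next theorem shows that the square root cannot be removed.

**Theorem 3.** *Let $m\ge3$, $n=m+1$ and $\kappa=\lfloor\sqrt{m+1}\rfloor-1$. There exist a cube $\Omega$, a compact set $K\subset\mathbb R^m\times\{-1,1\}$ of lower box dimension at most $m-\kappa/2$, and a nonempty $C^4$-open set $\mathcal U$ of regular generators with the following property. For each $g\in\mathcal U$, with $\mathcal P_z$ uniform on $\Omega$, there is a distribution $\mathcal P_r$ on $K$ such that every optimal WGAN discriminator is nondifferentiable at $99\%$ or more of the generated samples.*

*The same conclusion holds with $K$ replaced by two flat $m$-dimensional discs.*

The proofs are in Appendices A.3 and A.4. Together, they place the critical margin between $(\frac12-o(1))\sqrt m$ and $2\sqrt m$. The discs have doubling dimension $m$, so the leading term in Theorem 1 is optimal as well.

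### 4.3 The Implication for Optimal Transport

**Corollary 1.** *Under the assumptions of Theorem 1, almost every $\theta$ has the following property. For every compactly supported latent density and every probability measure $\mathcal P_r$ on $K$, the quadratic optimal transport plan from $\mathcal P_{g_\theta}$ to $\mathcal P_r$ is unique and is induced by a map. The same holds for almost every regular generator in Theorem 2.*

*Proof.* By Kantorovich duality there is a Lipschitz $v$ such that every optimal plan sends almost every point only to its partners. For the quadratic cost, $e(x,y)=y-x$ determines $y$. Hence almost every generated sample has exactly one partner. ∎

## 5. Related Work

The gradient formulas of Gulrajani et al. (2017) and Zhou et al. (2019) assume differentiability. Petzka et al. (2018) observed that it fails when mass splits. Houdard et al. (2021) showed that this invalidates the general WGAN gradient formula of Arjovsky et al. (2017), because the exceptional parameters depend on the discriminator. Their remedy is entropic regularization. Milne et al. (2021) assume that the generated distribution has a density in $\mathbb R^n$. We keep the exact objective and allow singular generated distributions.

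Brenier's (1991) theorem needs a source that does not charge certain hypersurfaces (Gigli, 2011). Gangbo and McCann (2000) showed that transport between hypersurfaces can split mass. McCann and Rifford (2016) showed that for closed manifolds of equal dimension, generic smooth costs admit optimal plans that are not maps. The theory for unequal dimensions of McCann and Pass (2020) assumes the twist condition, which is the injectivity used in Section 3.2. Our results do not require it.

Our main external tool is due to Serre (2018). The matrix field that we average is a localized form of his basic example, the cofactor matrix of a convex Hessian. Divergence constraints were also used to obtain tangent structure for singular measures by De Philippis and Rindler (2016). Lemma 4 follows the random projection method of Sauer et al. (1991) and Hunt and Kaloshin (1999). The repeated affine corrections in Lemma 5 are modeled on Alberti's (1991) Lusin theorem for gradients.

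## 6. Conclusion

In this paper we have shown that $(1+o(1))r$ latent dimensions make the gradient of an LGAN informative on any compact set of doubling dimension $r$. For rough subsets of an $m$-manifold, we have found that the critical margin has order $\sqrt m$.

The results have some limits. Theorem 1 is asymptotic, and with our constants it applies only when $m$ is in the millions. Its optimal margin remains open, since Theorem 3 does not bound the doubling dimension of its rough set below $m$. In Theorem 3 the set $K$ is fixed, but the distribution on it depends on the generator. Finally, the results concern optimal discriminators and do not assert that training converges.

## References

Alberti, G. A Lusin type theorem for gradients. *J. Funct. Anal.*, 100, 1991.

Arjovsky, M., Chintala, S., and Bottou, L. Wasserstein generative adversarial networks. *ICML*, 2017.

Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 44, 1991.

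De Philippis, G. and Rindler, F. On the structure of $\mathcal A$-free measures and applications. *Ann. of Math.*, 184, 2016.

Gangbo, W. and McCann, R. J. Shape recognition via Wasserstein distance. *Quart. Appl. Math.*, 58, 2000.

Gigli, N. On the inverse implication of Brenier–McCann theorems and the structure of $(P_2(M),W_2)$. *Methods Appl. Anal.*, 18, 2011.

Gulrajani, I., Ahmed, F., Arjovsky, M., Dumoulin, V., and Courville, A. Improved training of Wasserstein GANs. *NeurIPS*, 2017.

Houdard, A., Leclaire, A., Papadakis, N., and Rabin, J. On the existence of optimal transport gradient for learning generative models. arXiv:2102.05542, 2021.

Hunt, B. R. and Kaloshin, V. Yu. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity*, 12, 1999.

McCann, R. J. and Pass, B. Optimal transportation between unequal dimensions. *Arch. Ration. Mech. Anal.*, 238, 2020.

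McCann, R. J. and Rifford, L. The intrinsic dynamics of optimal transport. *J. Éc. polytech. Math.*, 3, 2016.

Milne, T., Bilocq, É., and Nachman, A. Trust the critics: Generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.

Petzka, H., Fischer, A., and Lukovnikov, D. On the regularization of Wasserstein GANs. *ICLR*, 2018.

Sauer, T., Yorke, J. A., and Casdagli, M. Embedology. *J. Stat. Phys.*, 65, 1991.

Serre, D. Divergence-free positive symmetric tensors and fluid dynamics. *Ann. Inst. H. Poincaré C*, 35, 2018.

Zhou, Z., Liang, J., Song, Y., Yu, L., Wang, H., Zhang, W., Yu, Y., and Zhang, Z. Lipschitz generative adversarial nets. *ICML*, 2019.

## A. Proofs

### A.1 Common Lemmas

Let $\Delta=m-r$, $b(z,y)=-c(g_\theta(z),y)$ and $u=F_v\circ g_\theta$. For compact $Q\subset K$, let $u_Q=\max_{y\in Q}[v(y)+b(\cdot,y)]$. These functions are locally semiconvex where $g_\theta\notin K$. We have

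$$\nabla_zb=Dg_\theta^\top e,\qquad b_{zz}=e\cdot D^2g_\theta+(\text{a function of } g_\theta,\ Dg_\theta,\ y). \tag{2}$$

**Lemma 1.** *Suppose that $K$ is Lebesgue null and that a non-null set of parameters is not informative. Then there are a number $\Lambda$, a compact set $\mathcal E$ of pairs $(\theta,z)$ of positive measure, and functions $v=v_\theta$ continuous in $\theta$, such that at every $(\theta,z)\in\mathcal E$:*

1. *the features span, and $\operatorname{dist}(g_\theta(z),K)\ge1/\Lambda$;*
2. *there are two partners whose directions differ by at least $1/\Lambda$;*
3. *$u(z')\le u(z)+\nabla u(z)\cdot(z'-z)+\Lambda\|z'-z\|^2$ whenever $\|z'-z\|\le1/\Lambda$.*

*Proof.* By Fubini's theorem, for almost every $\theta$ we have $g_\theta(z)\notin K$ for almost every $z$. By Alexandrov's theorem, almost every $z$ that gives a tie satisfies 1–3 for some integer $\Lambda$.

Bound $\theta$, $v$ and the Lipschitz constant of $v$ by $\Lambda$. Restrict $z$ to $\|z\|\le\Lambda$ and to distance at least $2/\Lambda$ from the complement of the open set where the features span. The triples $(\theta,v,z)$ satisfying 1–3 then form a compact set. The measure of its $z$-section is upper semicontinuous in $(\theta,v)$.

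Hence the pairs $(\theta,v)$ whose section has measure at least $1/\Lambda$ form a compact set. For some $\Lambda$, its projection to $\theta$ has positive measure. Take a Borel selection $v_\theta$ and apply Lusin's theorem. ∎

In A.1–A.3, the constants in $\lesssim$ and $O(\cdot)$ may depend on everything except the small scales. We write $\mathcal E_\theta$ for the section of $\mathcal E$.

At a point $z$ near $\mathcal E_\theta$ we use affine coordinates $\theta\leftrightarrow(J,W)$. Here $W=D^2g_\theta(z)$, while $J$ consists of $g_\theta(z)$, $Dg_\theta(z)$ and complementary coordinates. By richness, this change of variables has bounded distortion. Fix $J$ and two points $y_1,y_2$ whose directions differ by at least $1/(2\Lambda)$. By (2),

$$W\longmapsto w=b_{zz}(z,y_1)-b_{zz}(z,y_2) \tag{3}$$

is a uniformly surjective affine map onto the symmetric matrices.

We use the following form of Serre's (2018) inequality. If $S$ is a smooth, compactly supported field of positive semidefinite matrices on $\mathbb R^m$, then

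$$\int(\det S)^{1/(m-1)}\le C_m\|\operatorname{div}S\|_{L^1}^{m/(m-1)}. \tag{4}$$

**Lemma 2.** *Let $\mu$ be a finite measure on a space $\mathcal X$. Let $T\colon\mathcal X\to\mathbb R^m$ take values in $N$ cubes of a grid of side $\delta$, and let $A$ be an integrable function on $\mathcal X$ with positive definite values. For a grid cube $G$, let $\bar A(G)$ be the mean of $A$ on $T^{-1}G$. Suppose that a field $S$ as in (4) satisfies $S\gtrsim\delta^{-m}\int_{T^{-1}G}A\,d\mu$ on each $G$. Then, regarding $\bar A$ as a function on $\mathcal X$,*

$$\mu\{\det\bar A>\tau\}\lesssim\|\operatorname{div}S\|_{L^1}\Big(\frac{N\delta^m}{\tau}\Big)^{1/m},\qquad \mu\{A\not\preceq t\bar A\}\le\frac{m\,\mu(\mathcal X)}{t}.$$

*Proof.* Let $\mu_G=\mu(T^{-1}G)$, and sum over the cubes with $\det\bar A>\tau$. By (4),

$$\tau^{1/(m-1)}\sum_G\delta^m(\mu_G\delta^{-m})^{m/(m-1)}\lesssim\|\operatorname{div}S\|_{L^1}^{m/(m-1)}.$$

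There are at most $N$ terms, so Hölder's inequality gives the first bound. The second is Markov's inequality for $\operatorname{tr}(\bar A^{-1}A)$, whose mean is $m$. ∎

**Lemma 3.** *Let $\beta\ge0$ and $\Delta'>2\beta m$. Let $M_1,M_2$ be symmetric, with $M_i\gtrsim\rho I$ and $\det M_i\lesssim\rho^{\Delta'}$. The set of symmetric matrices $w$ with $\|w\|\lesssim1$ and*

$$|\xi_1^\top w\,\xi_2|\lesssim\rho^{-\beta}\big(\|M_1^{1/2}\xi_1\|+\|M_2^{1/2}\xi_2\|\big)\quad\text{for all unit }\xi_1,\xi_2 \tag{5}$$

*has measure $\lesssim\rho^{(\Delta'-2\beta m)^2/4}$.*

*Proof.* Rescale so that $M_i\succeq\rho I$. Let $M_1$ have orthonormal eigenvectors $x_i$ with eigenvalues $\rho^{\lambda_i}$, and put $a_i=(\lambda_i-2\beta)_+\in[0,1]$. Then $\sum a_i\ge\Delta'-2\beta m-O(1/\log(1/\rho))$. Define $x'_j$ and $a'_j$ likewise from $M_2$. The set in question satisfies

$$\mathcal Q(w):=\sum_{i,j}\rho^{-\min(a_i,a'_j)}(x_i^\top wx'_j)^2\lesssim1.$$

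In the Frobenius norm, all eigenvalues of $\mathcal Q$ are at least $1$.

For $t\in(0,1]$, let $U=\operatorname{span}\{x_i:a_i\ge t\}$ and $V=\operatorname{span}\{x'_j:a'_j\ge t\}$, say with $\dim U\le\dim V$. The singular value decomposition gives orthonormal bases of $U$ and $V$ with $u_i\cdot v_j=0$ for $i\ne j$. Each $X\in\operatorname{span}\{u_iv_j^\top:i\le j\}$ has $\operatorname{tr}X^2\ge0$. Its symmetric part $w$ therefore satisfies $\|w\|^2\ge\|X\|^2/2$, and

$$\mathcal Q(w)\ge\rho^{-t}\langle w,X\rangle^2/\|X\|^2\ge\rho^{-t}\|w\|^2/2.$$

So $\mathcal Q$ has at least $\frac12\dim U\dim V$ eigenvalues that are at least $\rho^{-t}/2$. Integrating in $t$ gives

$$\det\mathcal Q\gtrsim\rho^{-\frac12\sum_{i,j}\min(a_i,a'_j)}.$$

The measure is $\lesssim(\det\mathcal Q)^{-1/2}$, and $\min(a_i,a'_j)\ge a_ia'_j$. ∎

### A.2 Proof of Theorem 1

Put $j_*=\lceil(2m/\Delta)\log m\rceil$ and $\alpha=2j_*+2$. We first show that a generic projection, though perhaps not injective, has thin fibers.

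**Lemma 4.** *For almost every $m\times n$ matrix $P$ there is a constant $C_P$ such that $N(Y,s)\le C_Ps^{-(\alpha-1)}$ whenever $Y\subset K$ and $\operatorname{diam}P(Y)\le s\le1$.*

*Proof.* Restrict to $\|P\|\le C$ and to dyadic $s$. Replace $Y$ by the nearby points of a fixed maximal $s$-separated subset of $K$. Their image has diameter $O(s)$. Set

$$x_j=\Big(1-\frac{\Delta}{2m}\Big)^j,\qquad d_j=s^{1-x_j},\qquad l_j=\Big\lceil\frac{4m}{\Delta x_j}\Big\rceil.$$

For $j<j_*$, call net points $y_0,\dots,y_{l_j}$ *spread* if their mutual distances are at most $2d_j$ and each is at distance at least $d_{j+1}$ from the affine hull of its predecessors. There are $\lesssim s^{-r-rx_jl_j}$ such tuples.

By Gram–Schmidt, the matrices that map a given spread tuple to a set of diameter $O(s)$ have measure $\lesssim(s/d_{j+1})^{ml_j}$. The union over all tuples has measure $\lesssim s^{-r+\Delta x_jl_j/2}\le s$. By Borel–Cantelli, for almost every $P$ and all small $s$, the set $Y$ contains no spread tuple.

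The part of $Y$ in a ball of radius $d_j$ then lies within $d_{j+1}$ of an affine space of dimension at most $l_j-1$. It is therefore covered by $\lesssim(d_j/d_{j+1})^{l_j-1}\le s^{-2}$ balls of radius $d_{j+1}$. After $j_*$ steps we have $x_{j_*}\le1/m$. The part of $K$ in each remaining ball is covered by $\lesssim s^{-1}$ balls of radius $s$. ∎

**Proof of Theorem 1.** Put $\gamma=\Delta/(40m)$ and $L=4\alpha/\gamma+1$. The hypothesis forces $\log m>4$. Hence $\alpha\le5(m/\Delta)\log m$, $L\le161\alpha m/\Delta$ and $L+4\le165\alpha m/\Delta$. Since $\Delta^4\ge12^4m^3\log^2m$, we get

$$L\alpha\le\Delta/4,\qquad (L+4)m<\Delta^2/64. \tag{6}$$

Suppose that the theorem fails, and take $\mathcal E$ from Lemma 1. Shrink it so that Lemma 4 holds for $P=Dg_\theta(z)^\top$ with a uniform constant.

*Step 1: two local bounds.* For $(\theta,z)\in\mathcal E$ and bounded $p$,

$$N\big(\{y\in K:\|\nabla_zb(z,y)-p\|\lesssim s\},\,s\big)\lesssim s^{-\alpha}. \tag{7}$$

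To see this, split the set into $O(1/s)$ parts according to $\|y-g_\theta(z)\|$. By (2), each part has a $P$-image of diameter $O(s)$, so Lemma 4 applies.

Next, suppose that $z\in\mathcal E_\theta$ has a partner in $Q$. Let $\|z'-z\|\lesssim s$, and let $y$ attain $u_Q(z')$. Then

$$\|\nabla_zb(z',y)-\nabla u(z)\|\lesssim s. \tag{8}$$

Indeed, subtract the tangent plane of $u$ at $z$ from $v(y)+b(\cdot,y)$. The result is at most $O(s^2)$ on $B(z',s)$, by Lemma 1. It is at least $-O(s^2)$ at $z'$, by comparison with the partner of $z$ in $Q$. Since its Hessian is bounded, (8) follows.

*Step 2: the choice of scales.* Let $\rho$ be small and dyadic. Cut $K$ by closed dyadic cubes of side $\rho$ into $O(\rho^{-r})$ cells $Q$, and fix $y_Q\in Q$. For $\mathbf Q=(Q_1,Q_2)$, let $E_{\theta,\mathbf Q}$ be the set of $z\in\mathcal E_\theta$ that have partners in $Q_1$ and $Q_2$ whose directions differ by at least $1/\Lambda$. Let $E^s_{\theta,\mathbf Q}$ be the union of the dyadic $s$-cubes that meet it, and put

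$$M(s)=\sum_{\mathbf Q}\int|E^s_{\theta,\mathbf Q}|\,d\theta.$$

This function is nondecreasing and at least $|\mathcal E|$. By (7), and (8) with $Q=K$, we have $M(\rho)\lesssim\rho^{-2\alpha}$. Apply the pigeonhole principle to the scales $\rho,\rho^3,\rho^5,\dots$. It gives $R\in[\rho^L,\rho]$ such that, with $\delta=\rho R$ and $\sigma=\rho^2R$,

$$M(R)\le\rho^{-\gamma}M(\sigma). \tag{9}$$

An *item* is a triple $(\theta,\mathbf Q,D)$, where $D$ is a dyadic $\delta$-cube that meets $E_{\theta,\mathbf Q}$. We give it mass $|D|\,d\theta$. The total mass is $M(\delta)\le M(R)$.

*Step 3: averaging over generators.* Let $\mathsf C$ be the dyadic $R$-cube that contains $D$, with center $z_{\mathsf C}$. Use the coordinates $(J,W)$ at $z_{\mathsf C}$. Let $\bar p\in R\mathbb Z^m$ be the rounded mean of $\nabla u$ on $\mathsf C$.

Group the items by $(\mathsf C,\mathbf Q,\bar p,J)$. Fix a nonempty group, and let $\mathcal W$ be the set of values of $W$ that occur in it. For a large constant $C$, the functions

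$$\psi_i=u_{Q_i}-b(\cdot,y_{Q_i})+C\rho\|\cdot-z_{\mathsf C}\|^2,\qquad i=1,2,$$

are convex on $3\mathsf C$. To each item, assign the mean $T_i$ of $\nabla\psi_i$ on $D$ and the matrix

$$A_i=|D|^{-1}D^2\psi_i(D)+\rho I,$$

where $D^2\psi_i$ is the Hessian measure. By (8), $\nabla\psi_i$ oscillates by $O(\delta)$ on any fixed dilate of $D$. In particular, $A_i\lesssim I$.

Since $Q_i$ has diameter $O(\rho)$, we also have

$$T_i=\nabla_zb(z_{\mathsf C},y)-\nabla_zb(z_{\mathsf C},y_{Q_i})+O(\delta)$$

for some $y\in K$ with $\|\nabla_zb(z_{\mathsf C},y)-\bar p\|\lesssim R$. The function $\nabla_zb(z_{\mathsf C},\cdot)$ does not depend on $W$. Apply (7) at one point of $\mathcal E$ from the group, and then the doubling bound. Throughout the group, $T_i$ takes values in

$$N\lesssim R^{-\alpha}\rho^{-r}\le\rho^{3\Delta/4-m} \tag{10}$$

grid cubes of side $\delta$. The last inequality uses (6).

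Let $\tilde\psi_i$ be a mollification of $\psi_i$ at a sufficiently large multiple of $\delta$. On $D$, it satisfies $D^2\tilde\psi_i+\rho I\gtrsim A_i$ and $\nabla\tilde\psi_i=T_i+O(\delta)$. Let $\zeta$ be a mollifier at a still larger multiple of $\delta$. Let $\chi$ be a cutoff supported in $2\mathsf C$ and equal to $1$ on $\mathsf C$. Define

$$S_i(x)=\int_{\mathcal W}\int\chi(z)\,\big(D^2\tilde\psi_i(z)+\rho I\big)\,\zeta\big(x-\nabla\tilde\psi_i(z)\big)\,dz\,dW.$$

This field satisfies the lower bound in Lemma 2. Moreover,

$$D^2\tilde\psi_i\,\nabla\zeta(x-\nabla\tilde\psi_i)=-\nabla_z\big[\zeta(x-\nabla\tilde\psi_i)\big].$$

Integration by parts in $z$ therefore gives

$$\|\operatorname{div}S_i\|_{L^1}\lesssim|\mathcal W|R^m(1/R+\rho/\delta)\lesssim|\mathcal W|R^{m-1}.$$

Apply Lemma 2 in each group, and note that $|\mathcal W|R^m$ integrates over the groups to $O(M(R))$. Outside a set of items of mass $\lesssim(\rho^{\Delta/(4m)}+\rho^{2\gamma})M(R)$, we obtain

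$$\det\bar A_i\le\rho^{\Delta/2},\qquad A_i\preceq\rho^{-2\gamma}\bar A_i,\qquad i=1,2. \tag{11}$$

Here $\bar A_i\succeq\rho I$ depends only on the group and on the grid cube of $T_i$.

Discard the exceptional items, and also those with $|E^\sigma_{\theta,\mathbf Q}\cap D|<\rho^{2\gamma}|D|$. By (9), the discarded items contribute $O(\rho^\gamma)M(\sigma)$ to $M(\sigma)$. Thus the surviving items have mass at least $|\mathcal E|/2$.

*Step 4: a constraint on $W$.* Fix a surviving item. Let $w$ be the matrix (3) at $(z_{\mathsf C},y_{Q_1},y_{Q_2})$. By (8), $\nabla u_{Q_1}-\nabla u_{Q_2}=O(\sigma)$ almost everywhere on $E^\sigma_{\theta,\mathbf Q}$. Hence, for points $z,z'\in E^\sigma_{\theta,\mathbf Q}\cap D$ outside a null set,

$$\nabla(\psi_2-\psi_1)(z')-\nabla(\psi_2-\psi_1)(z)=w(z'-z)+O(\rho\delta). \tag{12}$$

Let $\xi_1,\xi_2$ be unit vectors. Consider the lines parallel to $\xi_2$ that meet $E^\sigma_{\theta,\mathbf Q}\cap D$ in length $\gtrsim\rho^{2\gamma}\delta$. They have transverse measure $\gtrsim\rho^{2\gamma}\delta^{m-1}$. On almost every such line, (12) gives

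$$\rho^{2\gamma}\delta\,|\xi_1^\top w\xi_2|\lesssim\sum_i\operatorname{Var}(\xi_1\cdot\nabla\psi_i)+\rho\delta,$$

where the variation is taken along the line inside $D$.

The integral of the $i$-th variation over all lines is at most $|\xi_1^\top D^2\psi_i\,\xi_2|(D)$. By Cauchy–Schwarz, this is at most $|D|\,\|A_i^{1/2}\xi_1\|\,\|A_i^{1/2}\xi_2\|$. Since $\rho I\preceq A_i\lesssim I$, we conclude that

$$|\xi_1^\top w\xi_2|\lesssim\rho^{-4\gamma}\big(\|A_1^{1/2}\xi_1\|+\|A_2^{1/2}\xi_2\|\big).$$

By (11), this gives (5) with $M_i=\bar A_i$, $\beta=5\gamma$ and $\Delta'=\Delta/2$. Note that $\Delta'-2\beta m=\Delta/4$.

*Step 5: counting.* Fix a group and the grid cubes of $T_1$ and $T_2$. By Lemma 3 and (3), the surviving values of $W$ have measure $\lesssim\rho^{\Delta^2/64}$.

There are $O(\rho^{-2m})$ choices of $\mathbf Q$ and $O(\rho^{-Lm})$ choices of $\bar p$. By (10), there are $O(\rho^{-2m})$ pairs of grid cubes. The variable $J$ is bounded, and the cubes $D$ have bounded total volume. So the surviving mass is

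$$\lesssim\rho^{\Delta^2/64-(L+4)m}.$$

By (6), this tends to zero with $\rho$, which contradicts Step 3. ∎

### A.3 Proof of Theorem 2

Increase $r$ slightly, so that $\Delta>2\sqrt r$ still holds and $N(K,\rho)\le\rho^{-r}$ along a sequence $\rho\to0$. Choose $\Delta'<\Delta$ and $\beta>0$ with $\Delta'-2\beta m>2\sqrt r$. Suppose that the theorem fails.

*Step 1: localization.* By regularity, $s\mapsto\nabla_zb(z,s)$ is locally invertible at each partner. Countably many neighborhoods cover all cases. So in Lemma 1 we may also require the following:

- $\mathcal E$ lies inside a product of small balls.
- The two partners lie in fixed compact sets $K_1,K_2\subset K$, which we identify with subsets of $\mathbb R^m$ through charts.
- On the $i$-th chart, $\nabla_zb(z,\cdot)$ has a $C^2$ inverse $Y_i(z,\cdot)$, defined on a fixed ball that contains $\nabla_zb(z,K_i)$.

Let $u_i=u_{K_i}$, with Alexandrov Hessian $H_i$. Almost everywhere, the maximizer is $T_i=Y_i(z,\nabla u_i)\in K_i$, and

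$$A_i:=H_i-b_{zz}(z,T_i)\succeq0.$$

On $\mathcal E$ we have $u_1=u_2=u$. So almost everywhere on $\mathcal E$ the matrices $A_i$ are bounded, and

$$b_{zz}(z,T_1)-b_{zz}(z,T_2)=A_2-A_1. \tag{13}$$

*Step 2: averaging.* Drop the index $i$. Let $u^\varepsilon$ be a mollification of $u_i$, and put $T^\varepsilon=Y(z,\nabla u^\varepsilon)$ and $B_\varepsilon=b_{zs}(z,T^\varepsilon)$. Differentiating $\nabla u^\varepsilon=\nabla_zb(z,T^\varepsilon)$ shows that

$$DT^\varepsilon B_\varepsilon^{-\top}=B_\varepsilon^{-1}\big(D^2u^\varepsilon-b_{zz}(z,T^\varepsilon)\big)B_\varepsilon^{-\top},$$

which is symmetric. Let $\chi$ be a cutoff equal to $1$ on all $\mathcal E_\theta$, and let $\zeta$ be a mollifier at a large multiple of $\rho$. With $\theta$ ranging over the projection of $\mathcal E$, set

$$S^\varepsilon(s)=\iint\chi\,\big(DT^\varepsilon B_\varepsilon^{-\top}+\rho I\big)\,\zeta(s-T^\varepsilon)\,dz\,d\theta.$$

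Integrate by parts in $z$ as in A.2. The derivative falls on $\chi B_\varepsilon^{-\top}$, so

$$\|\operatorname{div}S^\varepsilon\|_{L^1}\lesssim1+\iint\chi\|DT^\varepsilon\|\lesssim1.$$

The last bound holds because $u_i$ is uniformly Lipschitz and semiconvex.

For fixed $\rho$, a subsequence of $S^\varepsilon$ converges smoothly to a field $S$. The singular part of the Hessian measure of $u_i$ is nonnegative, the mollifications of $H$ converge in $L^1$, and $T^\varepsilon\to T$ almost everywhere. Hence, with $B=b_{zs}(z,T)$,

$$S(s)\succeq\iint\chi\,\big(B^{-1}AB^{-\top}+\rho I\big)\,\zeta(s-T)\,dz\,d\theta.$$

Apply Lemma 2 on $\mathcal E$, with grid size $\rho$ and $N\lesssim\rho^{-r}$. For small $\rho$ in our sequence, at least half of $\mathcal E$ satisfies

$$\det\bar A_i\le\rho^{\Delta'},\qquad A_i\preceq\rho^{-2\beta}B_i\bar A_iB_i^\top,\qquad i=1,2.$$

Here $\rho I\preceq\bar A_i\lesssim I$, and $\bar A_i$ depends only on the grid cube of $T_i$.

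*Step 3: counting.* By (13) and the boundedness of $A_i$, inequality (5) holds on this half of $\mathcal E$, with $w=A_2-A_1$ and $M_i=B_i\bar A_iB_i^\top$. In $B_i$ and on the left side of (13), we may replace $T_i$ by the center of its cube. The errors are $O(\rho)$, and they are absorbed because $M_i\gtrsim\rho I$.

Fix $z$ and $J$. There are $O(\rho^{-r})$ choices for the cube of $T_1$. Each leaves $O(1)$ choices for the cube of $T_2=Y_2(z,\nabla_zb(z,T_1))$. Lemma 3 and (3) now give

$$|\mathcal E|\lesssim\rho^{(\Delta'-2\beta m)^2/4-r}\longrightarrow0,$$

a contradiction. ∎

### A.4 Proof of Theorem 3

Note that $\kappa\ge1$ and $\kappa^2+2\kappa\le m$. Let $\Sigma$ be a diagonal matrix with entries $\pm1$, at least $\kappa$ of each sign. Put

$$g_0(z)=(z,\tfrac12z^\top\Sigma z),\qquad b^\pm(z,s)=-\|g(z)-(s,\pm1)\|.$$

For $g=g_0$, we have $b^\pm=-1-\frac12\|z-s\|^2\pm\frac12z^\top\Sigma z$ up to terms of order four.

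Fix a small $r_0$, and then a small $C^4$-neighborhood $\mathcal U$ of $g_0$ on the ball $\|z\|\le r_0$. For $g\in\mathcal U$ and $\|p\|\le2r_0$, the equation $\nabla_zb^\pm(z,s)=p$ has a unique small solution $s=Y_\pm(z,p)$. Let $H_\pm(z,p)$ and $B_\pm(z,p)$ be the values of $b^\pm_{zz}$ and $b^\pm_{zs}$ there. Then

$$dp=H_\pm\,dz+B_\pm\,dY_\pm,\qquad B_\pm\approx I,\qquad w:=H_+-H_-\approx2\Sigma. \tag{14}$$

Since $w$ is invertible, $(Y_+,Y_-)$ is a local coordinate system on $(z,p)$-space.

Let $\Omega$ be an open cube inside $\{\|z\|\le r_0/20\}$. Call a smooth function $u$ on the ball *admissible* if it equals $\frac12\|z\|^2$ outside $\Omega$, satisfies $\|\nabla u-z\|\le r_0/20$, and has

$$A_\pm[u]:=D^2u-H_\pm(z,\nabla u)\succ0.$$

The function $u_0=\frac12\|z\|^2$ is admissible, uniformly in $g$.

For admissible $u$, $z\in\Omega$ and $s=Y_\pm(z,\nabla u(z))$, we claim that

$$z\ \text{ minimizes }\ u-b^\pm(\cdot,s)\ \text{ on the ball}. \tag{15}$$

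Indeed, $\|s\|\le r_0/2$, so the gradient of this function points outward on the boundary and has degree one. Its Hessian at every critical point is $A_\pm[u]\succ0$. So $z$ is the only critical point, and it is the minimum.

The next lemma compresses the images of both maps $Y_\pm(z,\nabla u)$ into a small set that does not depend on $g$.

**Lemma 5.** *Let $\eta,\epsilon,C_0>0$. There are $0<\delta<\epsilon$, constants $\eta',C_0'>0$, and a set $\Gamma$ with $N(\Gamma,\delta^2)\le\delta^{\kappa-2m-\epsilon}$, such that the following holds. Let $g\in\mathcal U$, and let $u$ be admissible with $A_\pm[u]\succeq\eta I$, $\|u\|_{C^3}\le C_0$ and $\|\nabla u-z\|\le r_0/20-\epsilon$. Then there is an admissible $u'$ with*

$$A_\pm[u']\succeq\eta'I,\qquad\|u'\|_{C^3}\le C_0',\qquad\|u'-u\|_{C^1}\le\epsilon,$$

*such that $Y_\pm(z,\nabla u'(z))\in\Gamma$ outside a fraction $\epsilon$ of $\Omega$.*

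*Proof.* Let $t$ be a small parameter. Constants may depend on $\eta,\epsilon,C_0$, but not on $t$, $g$ or $u$.

We use twice the following fact. Given uniformly independent bounded vectors $v_j$, there is a symmetric matrix $Q$ with $Qv_j=a_j$ if and only if $a_j\cdot v_{j'}$ is symmetric in $j,j'$. One can then take $\|Q\|\lesssim\max\|a_j\|$.

*Step 1: local constraints.* Cut $\Omega$ into cubes of side comparable to $t$. Fix one, with center $z_0$, and put $p_0=\nabla u(z_0)$ and $H=D^2u(z_0)$.

Diagonalize the positive forms $A_\pm=A_\pm[u](z_0)$ in a common, uniformly conditioned basis. Their difference $A_--A_+=w$ has at least $\kappa$ eigenvalues of each sign. Choose basis vectors $\xi_1^+,\dots,\xi^+_\kappa$ on which $A_+<A_-$, and $\xi^-_1,\dots,\xi^-_\kappa$ on which $A_-<A_+$. Label $\kappa^2$ further basis vectors $\ell_{ij}$.

Let $P$ be the diagonal form that equals $\min(A_+,A_-)$ on the vectors $\xi_i^\pm$, and half of this minimum on the other basis vectors. Put $\tilde H=H-P$. Then $P\gtrsim I$. Also, $\tilde H-H_\pm$ is positive semidefinite, its kernel is $\operatorname{span}\{\xi_i^\pm\}$, and its other eigenvalues are $\gtrsim1$.

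For quadratic polynomials $\Phi^\pm\colon\mathbb R^m\to\mathbb R^\kappa$, let $G^\pm=\Phi^\pm\circ Y_\pm$. By (14),

$$dG^\pm_i=\nabla_pG_i^\pm\cdot(dp-H_\pm dz). \tag{16}$$

Write $\{F,G\}=X_FG$ for the Poisson bracket, where $X_F=(\nabla_pF,-\nabla_zF)$. By (16), the functions $G_i^\pm$ of equal sign commute, and

$$\omega_{ij}:=\{G_i^+,G_j^-\}=\nabla_pG_i^+\cdot w\,\nabla_pG^-_j.$$

We claim that $\Phi^\pm$ can be chosen, with bounded coefficients, so that at $(z_0,p_0)$

$$\nabla_pG_i^\pm=\xi_i^\pm,\qquad\omega_{ij}=0,\qquad d\omega_{ij}=\ell_{ij}\cdot(dp-H\,dz). \tag{17}$$

Start with the linear polynomials that satisfy the first condition. The second follows because $w$ is diagonal in our basis. Write the discrepancy in the third as

$$\ell_{ij}\cdot(dp-H\,dz)-d\omega_{ij}=a^+_{ij}\cdot dY_++a^-_{ij}\cdot dY_-.$$

At this point $X_i^\pm:=X_{G_i^\pm}=(\xi_i^\pm,\tilde H\xi_i^\pm)$. Now add to $\Phi_i^\pm$ a quadratic term with Hessian $Q_i^\pm$, centered at $Y_\pm(z_0,p_0)$. This changes $d\omega_{ij}$ by

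$$Q_j^-[dY_-(X_i^+),dY_-]-Q_i^+[dY_+(X_j^-),dY_+].$$

Since $dY_-(X_j^-)=0$, the vectors $v_j=dY_+(X_j^-)$ are uniformly independent. Since $\ell_{ij}\cdot P\xi_{j'}^-=0$, we have

$$a^+_{ij}\cdot v_{j'}=-\{G^-_{j'},\{G_i^+,G_j^-\}\}.$$

This is symmetric in $j,j'$ by the Jacobi identity. So we can solve $Q_i^+v_j=-a^+_{ij}$. The matrices $Q_j^-$ are found in the same way, which proves (17).

Round the coefficients of $\Phi^\pm$ to multiples of $t^2$. Only $O(t^{-C_m})$ polynomials can result, where $C_m$ depends only on $m$. After rounding, the following hold:

- $\omega(z_0,p_0)=O(t^2)$.
- For every constant vector $q=O(t)$, the $z$-derivative of $\omega(z,\nabla u(z)+q)$ is $O(t)$ on the cube.
- The map $p\mapsto(\omega,G^+,G^-)$ is a uniform submersion near $(z_0,p_0)$.

*Step 2: making $\omega$ small.* Fix an integer $n_*$ with $C_m\le\frac\epsilon2(2+n_*/2)$. Put $R_j=t^{1+j/2}$ and $\delta=tR_{n_*}$.

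Suppose that, on a cube of side comparable to $R_j$, the current function is $u$ plus an affine function of slope $O(t^2)$. Suppose also that $\omega=O(tR_j)$ along the graph of its gradient. This holds for $j=0$.

Subdivide into cubes of side comparable to $R_{j+1}$. At each center $z_c$, a shift $q=O(tR_j)$ of the gradient makes $\omega$ vanish. Add $\chi(z)\,q\cdot(z-z_c)$, where $\chi$ is supported in the small cube and equals $1$ on a concentric *core* cube of relative volume $1-\epsilon/(4n_*)$. The Hessian changes by $O(\sqrt t)$. On the core, we now have $\omega=O(tR_{j+1})$. Continue inside the cores.

After $n_*$ rounds we have a function $\hat u$ with $A_\pm[\hat u]\succeq\eta I/2$. The final cores fill at least a fraction $1-\epsilon/4$ of $\Omega$. On them,

$$D^2\hat u=D^2u=H+O(t),\qquad\omega(z,\nabla\hat u)=O(\delta).$$

*Step 3: compression.* Consider the points $z_c\in\delta\mathbb Z^m$ that lie in a final core, at distance at least $\delta/\sqrt t$ from its boundary. Choose $p_c=\nabla\hat u(z_c)+O(\delta)$ with

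$$\omega(z_c,p_c)=0,\qquad G^\pm(z_c,p_c)\in\delta\mathbb Z^\kappa.$$

There is a symmetric matrix $H_c=\tilde H+O(t)$ such that

$$(H_c-H_\pm)\nabla_pG_i^\pm=0\quad\text{at }(z_c,p_c), \tag{18}$$

because the compatibility condition for these equations is exactly $\omega=0$. Each matrix $H_c-H_\pm$ has a $\kappa$-dimensional kernel and is close to $\tilde H-H_\pm(z_0,p_0)$. It is therefore positive semidefinite. Define

$$q_c(z)=\hat u(z_c)+C_1\delta^2+p_c\cdot(z-z_c)+\tfrac12(z-z_c)^\top(H_c+C_3\delta I)(z-z_c).$$

The Hessian of $q_c-\hat u$ is $-P+O(t)$. Choose $C_1$ so that $q_c>\hat u$ on $B(z_c,\sqrt m\delta)$. Then choose $C_2$ so that $q_c<\hat u$ on $\partial B(z_c,C_2\delta)$. For small $t$, these choices do not depend on $C_3$.

Let $\hat u+\Psi$ be the maximum of $\hat u$ and the functions $q_c$, each restricted to $B(z_c,C_2\delta)$. Then $\Psi$ is compactly supported in the cores, and $\nabla\Psi=O(\delta)$. Moreover, $\Psi>0$ on all but a fraction $O(\sqrt t)$ of each core. Let $u'$ be $\hat u$ plus the mollification of $\Psi$ at scale $\delta^3$.

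The functions $H_\pm$ vary by $O(\delta)$ when $z$ and $p$ vary by $O(\delta)$. So if $C_3$ is large, every function active in the maximum within distance $\delta^3$ of $z$ has Hessian at least $H_\pm(z,\nabla u'(z))+\delta I$ there, whenever $z$ is near the support of $\Psi$. This lower bound passes to the maximum and to its mollification. Since $\hat u$ has bounded third derivatives in the cores, we get $A_\pm[u']\succeq\delta I/2$. The $C^1$ distance from $u$ tends to zero with $t$, and the $C^3$ norm has a bound independent of $g$ and $u$.

Where $q_c$ is active, (16) and (18) give

$$G^\pm(z,\nabla q_c(z))=G^\pm(z_c,p_c)+O(\delta^2).$$

The Hessian measure of $\Psi$ has bounded mass, because $\Psi$ is uniformly semiconvex and compactly supported. So mollification changes $\nabla\Psi$ by $O(\delta^3)$ in $L^1$, and by at most $\delta^2$ outside a set of measure $O(\delta)$.

Thus, outside a fraction $\epsilon$ of $\Omega$, both points $Y_\pm(z,\nabla u')$ lie in

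$$\Gamma=\bigcup_\Phi\big\{\|s\|\le r_0:\ \sigma_{\min}(D\Phi(s))\ge1/C,\ \operatorname{dist}(\Phi(s),\delta\mathbb Z^\kappa)\le C\delta^2\big\},$$

where the union runs over all possible rounded polynomials. By the coarea formula, the $\delta^2$-neighborhood of each set in the union has volume $O(\delta^\kappa)$. There are $O(\delta^{-\epsilon/2})$ such sets. This gives the covering bound for small $t$. ∎

**Proof of Theorem 3.** Start from $u_0$ and apply Lemma 5 repeatedly, with $\epsilon_1\le\min(r_0/40,1/200)$ and $\epsilon_{l+1}\le\min(\epsilon_l/2,\delta_l^2)$. The numbers $\delta_l$ and the sets $\Gamma_l$ do not depend on $g$. For each $g$, the functions $u_l$ converge in $C^1$ to a limit $u$, and $\|u-u_l\|_{C^1}\le2\delta_l^2$.

Let $C$ be twice a uniform Lipschitz constant for $Y_\pm$, and set

$$K=\Big(\bigcap_l\big\{\|s\|\le r_0/2:\operatorname{dist}(s,\Gamma_l)\le C\delta_l^2\big\}\Big)\times\{-1,1\}.$$

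This compact set has lower box dimension at most $m-\kappa/2$. Every $g\in\mathcal U$ is regular by (14). On a set $E$ that fills at least $99\%$ of $\Omega$, both points $y_\pm(z)=(Y_\pm(z,\nabla u(z)),\pm1)$ belong to $K$.

Put $v(s,\pm1)=\min_{\|z\|\le r_0}[u(z)-b^\pm(z,s)]$. Property (15) passes to the limit. So for $z\in E$, both $y_+(z)$ and $y_-(z)$ are partners of $g(z)$ for $F_v$. Their directions differ.

For $z\in E$, send half of the mass at $g(z)$ to each of these partners. For the other $z$, send it to a measurably chosen partner. Let $\mathcal P_r$ be the resulting distribution.

The function $F_v$ is $1$-Lipschitz and satisfies $F_v(y)-F_v(x)=\|y-x\|$ on this plan. Hence the plan is optimal, and every optimal WGAN discriminator satisfies the same equality almost everywhere on it. For almost every $z\in E$, such a discriminator has slope $1$ at $g(z)$ in two different directions. It is therefore not differentiable there.

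For the two discs, repeat this argument with $u=u_0$, $E=\Omega$ and $K=\{\|s\|\le r_0/2\}\times\{-1,1\}$. ∎
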